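\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\vx}{{\mathbf x}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\Lone}{\mathcal L_1}
\newcommand{\MI}[1]{I(\vx_{#1}:\vy)}
\newcommand{\LB}[1]{I_{LB}(\vx_{#1}:\vy)}
\newcommand{\naive}{\mathcal{VMI}_{naive}}
\newcommand{\pairwise}{\mathcal{VMI}_{pairwise}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of Optimality for\\ Variational Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature selection by mutual information is usually carried out with a
tractable surrogate for the objective. Gao, Ver Steeg and Galstyan proposed two
variational surrogates and showed that maximizing either one greedily is
optimal under tree graphical models. We give a short proof of their theorem
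based on one invariant: the variational posterior of the selected features is
the true posterior given the branches they lie in. The only inequality needed
is the non-negativity of KL-divergence. The proof covers both surrogates
together, and shows that they recover all the information about the label
however ties are broken.
\end{abstract}

\section{Introduction}

Feature selection looks for a small set of inputs that says as much about a
class label as the whole input does. Mutual information (MI) makes this goal
precise, but it is hard to estimate for many variables at once, so practical
methods optimize simpler scores~\cite{brown}. One then wants to know when the
simpler score loses nothing.

Gao, Ver Steeg and Galstyan~\cite{gao} gave such a guarantee for their methods
$\naive$ and $\pairwise$, which greedily maximize a variational lower bound on
MI. Suppose the data comes from a tree rooted at the label. Their main theorem
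(Theorem~B.1 of~\cite{gao}) says that, up to ties, both methods pick children of
the root, and that the bound stays exact until it reaches the MI of the full
feature set.

In this paper we prove the theorem by following the posterior distribution of
the label through the run. Adding a feature from a new branch multiplies this
posterior by a likelihood, and the lower bound measures its KL-divergence from
the true posterior. One chain of inequalities then handles every greedy step,
and a second handles the point where the bound stops growing.

Sec.~\ref{sec:background} recalls the algorithms and discusses the earlier
proof. Sec.~\ref{sec:method} contains our entire proof. In
Sec.~\ref{sec:example} we show by example that the conclusion about children of
the root needs a convention on ties.

\section{Variational Feature Selection Background}\label{sec:background}

\subsection{Forward Selection with a Variational Lower Bound}

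Let $\vx=(\vx_1,\dots,\vx_D)$ be discrete or continuous features, and let $\vy$
be a label with finitely many values $y$, each of positive probability. We write
$p$ for probabilities or densities and $\langle\cdot\rangle$ for averages under
$p(\vx,\vy)$. Equalities between functions of $\vx$ are meant almost surely. As
in the theorem of~\cite{gao}, all scores are computed from the true
distribution.

{\bf The Lower Bound.\quad}
An ordered set of features $S=(f_1,\dots,f_t)$ has a variational posterior and
a score,
\begin{equation}\label{eq:def}
q_S(y)\propto p(y)\prod_{k=1}^{t}q(\vx_{f_k}|\vx_{f_{<k}},y),
\qquad
\LB{S}=\Big\langle\ln\frac{q_S(\vy)}{p(\vy)}\Big\rangle ,
\end{equation}
where $\propto$ means that we normalize over $y$. The factor for $k=1$ is
$p(\vx_{f_1}|y)$. For $k\ge2$ it is\footnote{Where $p(\vx_i|y)=0$, we read the
undefined conditional $p(\vx_j|\vx_i,y)$ as $p(\vx_j|y)$. The choice has no
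effect, since such a label already has weight zero.}
\begin{equation}\label{eq:factors}
p(\vx_{f_k}|y)\ \text{ for }\naive,
\qquad
\Big(\prod_{i<k}p(\vx_{f_k}|\vx_{f_i},y)\Big)^{\frac1{k-1}}
\ \text{ for }\pairwise .
\end{equation}
If $q_S$ is the true posterior $p(\cdot|\vx_S)$, then $\LB{S}=\MI{S}$ by the
definition of MI.

{\bf The Forward Pass.\quad}
Write $S\cup j$ for $S$ with $j$ appended, and start from $S^0=\varnothing$.
Step $t+1$ chooses
\begin{equation}\label{eq:greedy}
f_{t+1}\in\mathop{\arg\max}_{j\notin S^t}\LB{S^t\cup j}
\end{equation}
and sets $S^{t+1}=S^t\cup f_{t+1}$. After the first step,\footnote{The
pseudocode of~\cite{gao} also tests for an increase at the first step. That test
can fail only when $I(\vx:\vy)=0$, by the argument for Condition~III below with
$S=\varnothing$. The pseudocode would then never select a feature, so we always
allow the first step.} the pass ends as soon as no unselected feature strictly
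increases the score. We assume that no budget cuts it short. The implementation
in~\cite{gao} then restarts on the unused features. The theorem concerns only
the first pass, so it applies whether one afterwards stops, restarts or
continues.

\subsection{Limitations of the Previous Proof}\label{sec:previous}

The proof in~\cite{gao} treats the first step on its own and sorts later
candidates into three classes. It invokes the data processing inequality four
times, uses both directions of a separate theorem on Naive Bayes models, and
handles equality in three places by redrawing the tree. We keep its idea of
comparing a feature with its ancestor in the first layer, but need none of these
other ingredients.

Three points in that proof also require repair. First, an exact bound does not
force a Naive Bayes model: two copies of a noise bit independent of $\vy$ have
$I_{LB}=I=0$. Second, the tree cannot always be redrawn
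(Sec.~\ref{sec:example}). Third, the last step asserts that features which add
no information one at a time add none together. This is true of first-layer
features, but it needs an argument, as it fails when the label is the XOR of two
fair bits. Our proof avoids the first two points and supplies the third.

\section{Method}\label{sec:method}

\subsection{Posteriors under Tree Graphical Models}

In a tree graphical model rooted at $\vy$, the joint distribution is $p(\vy)$
times one factor per feature, namely its conditional given its parent. The
\textit{first layer} $\Lone$ is the set of children of $\vy$. A \textit{branch}
consists of one first-layer feature, its \textit{head}, together with all
descendants of that feature. Let $h(j)$ be the head of the branch containing
$j$. For $A\subseteq\Lone$, let $B(A)$ be the union of the branches with heads
in $A$.

The factorization makes the branches independent given $\vy$, and within a
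branch only the factor of the head involves $\vy$. So for $A\subseteq\Lone$,
Bayes' rule gives
\begin{equation}\label{eq:posterior}
P_A(y):=p(y|\vx_{B(A)})=p(y|\vx_A)\propto p(y)\prod_{a\in A}p(\vx_a|y).
\end{equation}
Let $U_j$ denote the Bayes update of a distribution $r$ on labels by feature
$j$, that is, $(U_jr)(y)\propto r(y)\,p(\vx_j|y)$. If $S\subseteq B(A)$ and
$a\in\Lone\setminus A$, then
\begin{equation}\label{eq:update}
P_{A\cup a}=U_aP_A
\qquad\text{and}\qquad
q_{S\cup a}=U_aq_S .
\end{equation}
The first identity follows from Eq.~\ref{eq:posterior}. The second holds for
both methods, because each $i\in S$ lies in a different branch from $a$, so that
$p(\vx_a|\vx_i,y)=p(\vx_a|y)$ in Eq.~\ref{eq:factors}.

\begin{lemma}[Variational Gap]\label{lem:gap}
If $A\subseteq\Lone$ and $S\subseteq B(A)$, then $\LB{S}\le\MI{A}$, with
equality if and only if $q_S=P_A$.
\end{lemma}

\begin{proof}
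Given $\vx_{B(A)}$, both $P_A$ and $q_S$ are fixed and $\vy$ has distribution
$P_A$. Hence
\[
\MI{A}-\LB{S}=\Big\langle\ln\frac{P_A(\vy)}{q_S(\vy)}\Big\rangle
=\big\langle D_{KL}(P_A\,\|\,q_S)\big\rangle .
\]
KL-divergence is non-negative, and is zero exactly when its arguments
agree~\cite{cover}.
\end{proof}

\subsection{Optimality of the Forward Pass}

\begin{theorem}[Optimal Feature Selection~\cite{gao}]\label{theo:opt}
Let $p(\vx,\vy)$ be a tree graphical model rooted at $\vy$, and let $T\ge1$ be
the last step of the forward pass of $\naive$ or $\pairwise$. Then:

Condition I: $S^T\subseteq\Lone$, when ties in Eq.~\ref{eq:greedy}, if any, are
resolved in favor of the first layer.

Condition II: $\LB{S^t}=\MI{S^t}$ for $1\le t\le T$.

Condition III: $\LB{S^T}=I(\vx:\vy)$.

\noindent Conditions II and III hold however ties are resolved.
\end{theorem}

\begin{proof}
For $0\le t\le T$, write $S=S^t$ and $A=\{h(i):i\in S\}$, so that
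$S\subseteq B(A)$. We show by induction that
\begin{equation}\label{eq:invariant}
q_S=P_A .
\end{equation}
At $t=0$ both sides are the prior. Whenever Eq.~\ref{eq:invariant} holds,
Eq.~\ref{eq:update} gives $q_{S\cup a}=P_{A\cup a}$ for every
$a\in\Lone\setminus A$. Each such $a$ is therefore an unselected feature with
score
\begin{equation}\label{eq:score}
\LB{S\cup a}=\MI{A\cup a}.
\end{equation}

Suppose Eq.~\ref{eq:invariant} holds at some $t<T$, and put $j=f_{t+1}$ and
$a=h(j)$. Then $a\notin A$. Otherwise $t\ge1$ and Lemma~\ref{lem:gap} gives
$\LB{S\cup j}\le\MI{A}=\LB{S}$, so the pass would have ended. By the lemma,
Eq.~\ref{eq:score} and the greedy choice of $j$, in that order,
\[
\LB{S\cup j}\;\le\;\MI{A\cup a}\;=\;\LB{S\cup a}\;\le\;\LB{S\cup j}.
\]
Equality holds throughout, so the lemma gives $q_{S\cup j}=P_{A\cup a}$. This
completes the induction.

\textbf{\textit{Condition I.}} The same equalities show that at every step the
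first-layer feature $a$ attains the maximum in Eq.~\ref{eq:greedy}.

\textbf{\textit{Condition II.}} By Eq.~\ref{eq:invariant}, the posterior given
$\vx_{B(A)}$ is $q_S$, a function of the subvector $\vx_S$ alone. Hence $q_S$ is
also the posterior given $\vx_S$.

\textbf{\textit{Condition III.}} Take $t=T$. For each $a\in\Lone\setminus A$,
Eq.~\ref{eq:score}, the stopping rule and the lemma give
\[
\MI{A\cup a}\;=\;\LB{S\cup a}\;\le\;\LB{S}\;\le\;\MI{A\cup a}.
\]
Again equality holds, so $P_{A\cup a}=q_S$, which says that $U_aP_A=P_A$.
Applying all these updates in turn takes $P_A$ to $P_{\Lone}$, and each of them
leaves $P_A$ fixed. Therefore $q_S=P_A=P_{\Lone}=p(\cdot|\vx)$.
\end{proof}

\section{An Example with Ties}\label{sec:example}

Condition~I is stated in~\cite{gao} without a rule for ties, which are dismissed
in the proof by moving the chosen feature into the first layer. Some convention
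is needed, since a child may be an exact copy of its parent. We now show that
even redrawing the tree does not always suffice.

Let $u,v,w,z$ be independent fair bits, and set
\[
\vy=(u,v,w),\qquad \vx_1=(u,v),\qquad \vx_2=(v,w,z),\qquad \vx_3=(w,z).
\]
This is a tree model with edges $\vy\to\vx_1$ and $\vy\to\vx_2\to\vx_3$. Under
either method the scores at the first step are $2$, $2$ and $1$ bits, so
$\vx_1$ may be chosen. At the second step $\vx_2$ and $\vx_3$ both score $3$
bits, so $\vx_3$ may be chosen. Condition~III does not hold before this step.

However, no tree for this distribution has $\vx_3$ in its first layer. If
$\vx_2$ lay in another branch, it would be independent of $\vx_3$ given $\vy$,
yet they share $z$. If $\vx_2$ lay below $\vx_3$, it would be independent of
$\vy$ given $\vx_3$, yet it reveals $v$. Thus the clause on ties in Condition~I
cannot be dropped.

The example relies on zero probabilities. Supplementary Sec.~\ref{sec:redraw}
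shows that when the first-layer likelihoods are positive, as in the Gaussian
model of~\cite{gao}, redrawing works for every resolution of ties.

\section{Related Work}

The algorithms and the theorem are due to Gao, Ver Steeg and
Galstyan~\cite{gao}, whose proof is the only earlier one we know of. The
variational bound, with its KL gap, comes from Barber and Agakov~\cite{barber}.
Koller and Sahami~\cite{koller} judged feature sets by the divergence between
posteriors, and Brown et al.~\cite{brown} split the conditional log-likelihood
of a model into divergence and information terms. Lemma~\ref{lem:gap} is an
instance of these standard identities. Covert et al.~\cite{covert} use the same
link between log-loss and MI for dynamic selection.

That individually useless features are jointly useless is a form of the
\textit{composition} property, under which forward selection with independence
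tests finds a Markov blanket~\cite{pena}. For discrete features independent
given the label, it also follows from the submodularity of information gain,
proved by Krause and Guestrin~\cite{krause}. Our proof uses neither result,
since the property is immediate once it is phrased in terms of updates with a
common fixed point. Ties between equally informative features are studied
in~\cite{statnikov}.

\section{Conclusion}

Under a tree graphical model, variational forward selection computes the exact
posterior given the branches it has visited, and it stops only when no other
branch can change that posterior. All three optimality conditions follow from
this description. The proof of Theorem~\ref{theo:opt} never uses the edges
inside a branch. It therefore applies unchanged whenever the features fall into
groups that are independent given the label, each depending on the label only
through one of its members.

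\appendix
\section*{Supplementary Material}

\section{Redrawing the Tree after a Tie}\label{sec:redraw}

This section is not used in the proof of Theorem~\ref{theo:opt}. It gives a
condition under which ties can be absorbed into the tree, as proposed
in~\cite{gao}.

\begin{proposition}[Redrawing]
Suppose that, almost surely, $p(\vx_a|y)>0$ for all $a\in\Lone$ and all labels
$y$. Then, however ties are resolved, $p(\vx,\vy)$ factorizes over a tree rooted
at $\vy$ whose first layer contains $S^T$.
\end{proposition}

\begin{proof}
Take $S$, $A$, $j$ and $a$ as in the induction step of Theorem~\ref{theo:opt},
and let $C$ be the branch of $a$. Since $S$ does not meet $C$, the reasoning for
Eq.~\ref{eq:update} gives $q_{S\cup j}=U_jq_S$. Hence
\[
U_jP_A=q_{S\cup j}=P_{A\cup a}=U_aP_A .
\]
All entries of $P_A$ are positive, so $p(\vx_j|y)$ and $p(\vx_a|y)$ are
proportional as functions of $y$. Thus
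$p(y|\vx_j)=p(y|\vx_a)=p(y|\vx_C)$, and Bayes' rule gives
\[
p(\vx_C|y)=p(\vx_j|y)\,p(\vx_{C\setminus j}|\vx_j).
\]
The marginal $p(\vx_C)$ is a tree model rooted at $a$. Applying Bayes' rule to
each edge on the path from $a$ to $j$ rewrites it as a tree model rooted at $j$.
So $p(\vx_{C\setminus j}|\vx_j)$ factorizes over the branch with that path
reversed, and $j$ can replace $a$ as its head. The selected features lie in
distinct branches, so all these replacements can be made together.
\end{proof}

\end{document}
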